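# WHEN HAMILTONIAN FLOW MATCHING CAN LEARN EVERY TARGET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Flow Matching over the energy-conserving velocities $P_HJ\nabla h$ can return the zero field on a path that moves probability. This failure is known for prescribed bridges, which leaves open whether the architecture can be trained at all. We settle the question for bracket-generating velocity classes $A\nabla h$ of Hamiltonian or dissipative type on compact manifolds. The bridge and the coercive quadratic loss may be chosen freely, provided that each training example uses one data point. If $A$ is skew-symmetric, every scheme whose fitted fields follow its density paths conserves all $f$-divergences between targets, so it cannot reach two targets from one source. This holds even when the flows of the class approximate every diffeomorphism isotopic to the identity. If $A$ fails to be skew at a single point, ordinary Flow Matching learns every smooth positive target to any accuracy. For $P_HJ\nabla h$ on any compact connected regular energy shell, one bridge yields every such target exactly. We also characterize the local, transitive linear velocity classes that carry a Markov noising scheme able to learn. For two oscillators, a bridge with three random angles lowers the endpoint total-variation error from $1/8$ to zero.

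## 1 INTRODUCTION

A structured generative flow needs a velocity class that can transport the source to the target, and a regression problem that finds this transport. Anonymous (2026) showed that the regression can fail completely for $v=P_HJ\nabla h$, where $P_H$ projects onto an energy shell, $J$ is the canonical symplectic matrix, and $h$ is learned. On phase-symmetric shells, population Flow Matching (FM) returns zero for a changing density. A continuity penalty does not help, and on $S^3$ neither does the geodesic bridge. Their remedy adds a gradient branch to the model. We keep the model fixed and ask whether *any* bridge and least-squares loss can train it.

**A minimal pair.** On the unit sphere $S^3$, compare a potential network that reads $x$ with one that reads $x/\|x\|$. Their velocity classes are $P_HJ\nabla h$ and $P_HJP_H\nabla h$. Both conserve energy, and the flows of either class approximate every smooth positive target. For the first class, one explicit bridge makes FM exact for all these targets. For the second, take any bridge from a fixed source, any coercive quadratic loss, and any two distinct targets. The fitted field then violates the continuity equation for all but countably many mixtures of the two.

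**Mixing two targets.** When each training example uses one data point, the density path and the risk are affine in the data law. The least-squares fit therefore depends on a mixture weight through the resolvent of a self-adjoint operator. The continuity equation forces this operator to act like multiplication by the relative density $r$ of the two components. A scheme can then change the distance between the components only if the class contains fields that oscillate rapidly in $r$ and push mass across its level sets. Skew classes contain no such fields.

**Relation to earlier results.** Conditional FM is correct for unrestricted velocities (Lipman et al., 2023; Chen and Lipman, 2024), and Ng et al. (2026) give a criterion for likelihood losses to retain this property. Gradient classes can learn any smooth positive path (Neklyudov et al., 2023). Anonymous (2026, Proposition 5) proves that a closed class is correct for every teacher only if it contains all gradients. Our question allows the teacher and the loss to be designed for the class.

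Averaging preserves pointwise affine constraints on velocities. This underlies FM for control-affine systems (Elamvazhuthi, 2025) and sub-Riemannian FM (Lee and Zimmerman, 2026). Our exact bridge combines that principle with the conjugation device of Agrachev and Caponigro (2009). Our dissipative construction uses probability flows (Song et al., 2021) of the stationary diffusions described by Ma et al. (2015).

Known limits of volume-preserving flows are limits of capacity (Draxler et al., 2024), whereas our obstruction also applies to universal classes. Its proof borrows the comparison of two unitary groups from scattering theory, and a div–curl cancellation from compensated compactness.

**Consequences for training.** The projected Hamiltonian model needs no gradient branch at the population level. The normal derivative of its potential is enough, once the bridge is built to use it. Conversely, a universal approximation theorem for a structured flow does not show that least-squares matching can train it.

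## 2 A TRAINABILITY DICHOTOMY FOR SCALAR-POTENTIAL VELOCITIES

### 2.1 TRAINING SCHEMES AND THE MAIN THEOREM

Let $M\subset\mathbb R^N$ be a smooth compact connected submanifold of positive dimension without boundary. Write $P$ for its orthogonal tangent projector, so that $P=P_H$ on an energy shell. Fix any smooth positive probability measure $\mu$ as the source. Densities, integrals, divergences and the $L^2$ norm $\|\cdot\|$ refer to $\mu$. The set $\mathcal P$ of targets consists of all smooth positive probability densities.

Let $\mathcal V$ be a linear space of smooth tangent fields, and let $E:\Theta\to\mathcal V$ be a linear readout from a real vector space. A *scheme* assigns two objects to each $p\in\mathcal P$.

1. A path of probability densities $\rho_t^p$ with $\rho_1^p=p$. It is continuous in $L^1$ on $[0,1]$, and positive and locally Lipschitz on $(0,1)\times M$.
2. For each $t\in(0,1)$, a risk on $\Theta$ that is bounded below and has the form
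$$\mathcal R_t^p(\theta)=a_t^p(\theta,\theta)-2\ell_t^p(\theta),\qquad a_t^p(\theta,\theta)\ge c(t,p)\|E\theta\|^2. \tag{1}$$
Here $a_t^p$ is symmetric bilinear, $\ell_t^p$ is linear, and $c(t,p)>0$.

We require $\rho_t^p$, $a_t^p$ and $\ell_t^p$ to be **affine in $p$**. This holds whenever a training example is produced from one data point by a fixed random procedure. The definition covers conditional FM, implicit score matching, weighted norms, added squared derivative penalties, and auxiliary output heads.

Minimizing sequences for (1) are Cauchy for $a_t^p$. Their readouts therefore converge in $L^2$ to a single field $v_t^p$, the *fit*. The scheme is *consistent at $p$* if, for almost every $t$,
$$\partial_t\rho_t^p+\operatorname{div}(\rho_t^pv_t^p)=0\quad\text{weakly}. \tag{2}$$
Put $\operatorname{err}(p)=\operatorname{TV}(\rho_0^p,1)$. A smooth consistent fit generates a diffeomorphism taking $\rho_0^p\mu$ to $p\mu$. In that case $\operatorname{err}(p)$ is exactly the endpoint TV error when sampling starts from $\mu$.

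An *FM scheme* uses the risk $\int\rho_t^p|v-u_t^p|^2$ on $\mathcal V$, up to a constant. Its teacher $u_t^p$ generates the path, and its flux $\rho_t^pu_t^p$ is affine in $p$. It is *smooth* if $\rho^p>0$ and $u^p$ are smooth on $[0,1]\times M$.

A *structure matrix* is a smooth map $A:M\to\mathbb R^{N\times N}$ with two properties:

- Its columns are tangent fields which, together with their iterated Lie brackets, span every tangent space.
- $\zeta\cdot A\zeta\le0$ for every tangent vector $\zeta$.

Its velocity class is $\mathcal V_A=\{A\nabla h:h\in C^\infty(\mathbb R^N)\}$. Examples are the projected Hamiltonian matrix $PJ$, the port-Hamiltonian matrices $P(J-D)$ with $D\succeq0$, the gradient matrix $-P$, and $PJP$ on round spheres of odd dimension at least three.

**Theorem 1** (Trainability dichotomy)**.** *Let $A$ be a structure matrix.*

*(a) Suppose $A+A^\top=0$ everywhere. Every scheme for $\mathcal V_A$ that is consistent at all targets satisfies*
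$$\operatorname{TV}(\rho_0^p,\rho_0^q)=\operatorname{TV}(p,q)\quad(p,q\in\mathcal P),\qquad \sup_{p\in\mathcal P}\operatorname{err}(p)=1.$$
*If a scheme has $\rho_0^p=\rho_0^q$ for some $p\ne q$, it is consistent at only countably many mixtures of $p$ and $q$.*

*(b) Suppose $A+A^\top\neq0$ at some point. For every $\delta>0$ there is a smooth FM scheme whose teachers all lie in $\mathcal V_A$ and for which*
$$\operatorname{err}(p)\le\delta\|p\|_{C^5}\qquad(p\in\mathcal P).$$
*In particular, this scheme is consistent at every target.*

*(c) Suppose $A\nu\neq0$ for some normal vector $\nu$ at some point. Then (b) holds with $\operatorname{err}\equiv0$. The scheme is conditional FM on a single bridge, whose sample paths are smooth with uniformly bounded speed and whose initial point $X_0\sim\mu$ is independent of $X_1$.*

Part (a) is proved in Appendix A, and parts (b) and (c) in Appendix B.

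### 2.2 AN EXACT BRIDGE ON EVERY ENERGY SHELL

**Corollary 2** (Exact projected Hamiltonian FM)**.** *For every $M\subset\mathbb R^{2n}$ and source $\mu$ as above, there is one bridge with the following property. For every $p\in\mathcal P$, the loss*
$$\int_0^1\mathbb E\,|PJ\nabla h_t(X_t)-\dot X_t|^2\,dt$$
*has a unique minimizing velocity. This velocity is smooth, and its flow takes $\mu$ exactly to $p\mu$.*

Indeed, $PJ$ is a structure matrix with range $TM$. If it annihilated all normal vectors, every normal space, and hence every tangent space, would be $J$-invariant. The standard symplectic form would then restrict to an exact symplectic form on $M$, contradicting Stokes' theorem. So Theorem 1(c) applies. No symmetry is needed, and $M$ may be cut out by any number of conserved quantities.

The bridge alternates deterministic flows in the class with flows of random duration along $\xi=PJ\nu$. On an energy shell, $\xi$ points along the physical dynamics. Each conditional velocity has the form $b_t+c_t\xi$, where only the scalar $c_t$ is random. Its conditional mean is $b_t+f_t(x)\xi$, and the normal derivative of the potential represents the arbitrary function $f_t$.

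**Two oscillators: three random angles.** Let $\mu$ be uniform on the unit $S^3$. Identify $\mathbb R^4$ with the quaternions so that $J$ is left multiplication by $\mathbf i$. Then $\xi(x)=\mathbf ix$.

Linear potentials give the fields $Pe$, $e\in\mathbb R^4$. Their flows generate the identity component of the conformal group of $S^3$, which contains $SO(4)$. Left multiplication by $g=(1+\mathbf k)/\sqrt2$ is therefore a fixed finite product of flows in the class.

Draw independent angles, with $\omega_1,\omega_3$ uniform on $[0,2\pi]$ and $\omega_2$ of density $\sin2\omega_2$ on $[0,\pi/2]$. Starting at a data point $y$, perform the five motions
$$e^{\mathbf i\omega_1},\qquad g^{-1},\qquad e^{\mathbf i\omega_2},\qquad g,\qquad e^{\mathbf i\omega_3}$$
in this order. Since $g\mathbf ig^{-1}=\mathbf j$, the final point is
$$e^{\mathbf i\omega_3}e^{\mathbf j\omega_2}e^{\mathbf i\omega_1}y=\big(\cos\omega_2\,e^{\mathbf i(\omega_3+\omega_1)}+\sin\omega_2\,e^{\mathbf i(\omega_3-\omega_1)}\mathbf j\big)y .$$
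The two phases and $\cos^2\omega_2$ are independent and uniform, so this point has law $\mu$ for every $y$. Running the motions backwards, with smooth speeds, gives the bridge.

Anonymous (2026) considers the target $z+1/2$, where $z$ is the first oscillator's energy share. Both paths studied there give endpoint TV error $1/8$. The same class and the same loss give error zero on this bridge.

### 2.3 A CONSERVATION LAW FOR TRANSVERSE CLASSES

Call a linear class $\mathcal V$ *transverse* if, for all real Lipschitz functions $\phi,r$,
$$\tau_k(\phi,r):=\sup_{v\in\mathcal V,\ \|v\|\le1}\Big|\int\phi\,e^{ikr}\,v\cdot\nabla r\Big|\longrightarrow0\qquad(k\to\infty). \tag{3}$$
In such a class, short waves move mass along their wavefronts. Every skew structure matrix gives a transverse class (Lemma 7). For two targets put $p_\epsilon=\frac{1+\epsilon}2p+\frac{1-\epsilon}2q$.

**Theorem 3** (Conservation of likelihood ratios)**.** *Let $\mathcal V$ be transverse. Suppose a scheme is consistent at $p_\epsilon$ for a set of weights with an accumulation point in $(-1,1)$. Then the law of $\rho_t^p/\rho_t^q$ under $\rho_t^q\mu$ does not depend on $t\in(0,1)$. Thus all $f$-divergences between the two paths are constant there, and $\operatorname{TV}(\rho_t^p,\rho_t^q)=\operatorname{TV}(p,q)$ on $[0,1]$.*

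The proof uses (3) only for $r=(\rho_t^p-\rho_t^q)/(\rho_t^p+\rho_t^q)$. It therefore also constrains the full projected class. On an energy shell with unit normal $\nu$, the decomposition
$$PJ\nabla h=PJP\nabla h+(\partial_\nu h)J\nu$$
is orthogonal. If $PJP$ is bracket generating, (3) holds for every first integral $r$ of $H$. A successful bridge must therefore pass through likelihood ratios that are not conserved by the physical dynamics. On both $S^3$ paths of Anonymous (2026), the ratio to the uniform path is a function of the conserved quantity $z$.

### 2.4 A RESIDUAL FLOOR FOR APPROXIMATE CONSISTENCY

The obstruction persists when (2) is only required approximately. For a smooth FM scheme, define
$$L=\int_0^1\Big(\big\|\sqrt{\rho_t^p}\,u_t^p\big\|+\big\|\sqrt{\rho_t^q}\,u_t^q\big\|\Big)dt,\qquad
\Delta=\int_0^1\sup_{|\epsilon|\le1/2}\big\|\partial_t\rho_t^{p_\epsilon}+\operatorname{div}(\rho_t^{p_\epsilon}v_t^{p_\epsilon})\big\|_{\dot H^{-1}}dt,$$
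where the $\dot H^{-1}$ norm is dual to $\|\nabla_M\psi\|$.

**Proposition 4** (Uniform residual floor)**.** *Let $A$ be a skew structure matrix, $p\ne q$, and $\rho_0^p=\rho_0^q$. Suppose that $\log\rho_t^p$ and $\log\rho_t^q$ have $C^1(M)$ norm at most $\Lambda$ for all $t$. Then*
$$\Delta\ge L\exp\Big\{-\big(CL/\operatorname{TV}(p,q)^2\big)^{1/s}\Big\},$$
*where $s\in(0,1)$ depends only on $M,A$, and $C$ only on $M,A,\mu,\Lambda$.*

For fixed $p\neq q$, a sequence of bridges can thus drive the residual to zero only if its lengths or its density bounds diverge. The proof is in subsection A.3.

## 3 WHICH VELOCITY CLASSES CAN BE TRAINED?

### 3.1 A CRITERION FOR GENERAL LINEAR CLASSES

Scalar potentials are forced on any linear architecture that represents all the teachers of a useful scheme. Write $\mathcal V^\sharp$ for the smooth fields in the $L^2$ closure of $\mathcal V$. These are the smooth teachers that FM fits with zero approximation error. A *tensor* $B$ will mean a smooth bundle map $T^*M\to TM$.

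Call $\mathcal V$ *local* if, for every open cover, each element is a finite sum of elements supported in members of the cover. The range of any linear differential operator is local. Call $\mathcal V$ *transitive* if compositions of its flows join any two points.

We say that $\mathcal V$ *carries a Markov scheme* if there is a smooth FM scheme with fluxes $\rho_t^pu_t^p=\mathcal M_t\rho_t^p$, where the linear operators $\mathcal M_t$ from smooth functions to smooth fields satisfy:

- $\mathcal M_t\rho/\rho\in\mathcal V^\sharp$ for every smooth $\rho>0$.
- $\operatorname{div}(\mathcal M_tf)(x)\ge0$ whenever $f\ge0$ and $f(x)=0$.

These conditions express, infinitesimally, that noising can be restarted from any density while staying in the class and preserving positivity.

**Theorem 5** (Hidden scalar potentials)**.** *Let $\mathcal V$ be a linear class.*

*(a) Suppose all teachers of a smooth FM scheme lie in $\mathcal V^\sharp$, and $\operatorname{TV}(\rho_0^p,\rho_0^q)\ne\operatorname{TV}(p,q)$ for some $p,q$. Then $\mathcal V^\sharp\supset\{B\,dh:h\in C^\infty(M)\}$ for a tensor with $B+B^\top\not\equiv0$.*

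*(b) If $\mathcal V$ is local and transitive, the following are equivalent.*

1. *$\mathcal V$ carries a Markov scheme that changes the TV distance between some two targets.*
2. *$\mathcal V^\sharp\supset\{B\,dh:h\in C^\infty(M)\}$ for a tensor with $B+B^\top\succeq0$ and $B+B^\top\not\equiv0$.*
3. *For every $\delta>0$, $\mathcal V$ carries a Markov scheme with $\operatorname{err}(p)\le\delta\|p\|_{C^5}$ for all $p\in\mathcal P$.*

The teacher of a mixture is a ratio of two affine functions of the weights. Its Taylor coefficients lie in $\mathcal V^\sharp$, and they assemble into the fields $B\,dh$. Appendix C gives this argument, and subsection B.3 proves the converse.

### 3.2 CAPACITY WITHOUT TRAINABILITY

Theorem 3 applies to classes that approximate every endpoint, and even to classes that follow the required paths exactly.

**Proposition 6** (Expressive transverse classes)**.** *Let $\mu$ be uniform on the unit sphere in question.*

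*(a) On $S^3$, the transverse class $\{PJP\nabla h\}$ generates the Lie algebra of all smooth vector fields. Compositions of its flows are dense among the diffeomorphisms isotopic to the identity, and they approximate every target.*

*(b) On $S^5$, the class $\{v:\operatorname{div}v=\lambda\,Jx\cdot v\}$ is transverse for every $\lambda>0$. Every smooth positive path of probability densities with $|\nabla_M\log\rho_t|<\lambda$ is generated exactly by a smooth field in this class.*

Given $p\neq q$, take $\lambda$ large in (b). The class then realizes all the paths $1-t+tp_\epsilon$. By Theorem 3, no loss of the form (1), affine in the data law, selects a realizing field for more than countably many $\epsilon$.

## 4 DISCUSSION AND CONCLUSION

For velocities $A\nabla h$ of Hamiltonian or dissipative type, least-squares training is possible exactly when $A$ is not skew. The projected Hamiltonian class is on the trainable side for every compact connected shell, and a change of bridge removes its collapse. Discarding the normal derivative of the potential moves it to the other side whenever the remaining class is bracket generating.

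The results concern population optima. We do not optimize the number of stages or the label variance of the exact bridge, and we report no experiments. The obstruction concerns schemes that follow their own density paths, which is the standard justification of FM. It does not exclude an inconsistent fit that happens to reach the right endpoint. It also does not cover nonquadratic losses, likelihood training, or minibatch couplings, the last of which are not affine in the data law. Classes $B\,dh$ whose symmetric part takes both signs remain open.

## APPENDIX GUIDE

Appendix A proves Theorem 3, Theorem 1(a) and Proposition 4. Appendix B constructs the schemes in Theorem 1(b,c) and Theorem 5(b). Appendix C proves the remaining parts of Theorem 5. Appendix D proves Proposition 6.

## A THE OBSTRUCTION

### A.1 Proof of the conservation law

Put $\rho=(\rho_t^p+\rho_t^q)/2$ and $r=(\rho_t^p-\rho_t^q)/(\rho_t^p+\rho_t^q)$. Then $|r|<1$ and $\rho_t^{p_\epsilon}=\rho(1+\epsilon r)$. Choose a sequence of distinct consistent weights converging in $(-1,1)$. Fix a time outside the union of their exceptional null sets.

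**The fit is a resolvent.** Write $a_t^{p_\epsilon}=a+\epsilon a'$. Since $a\pm a'\ge0$, we have $|a'(\theta,\theta)|\le a(\theta,\theta)$. Let $\mathcal H$ be the Hilbert space obtained from $(\Theta,a)$ by removing null vectors and completing. By (1), $E$ extends to a bounded map from $\mathcal H$ into the $L^2$ closure of $\mathcal V$. Moreover, $a'=a(T\cdot,\cdot)$ for a self-adjoint $T$ with $\|T\|\le1$.

The risks at $p$ and $q$ are bounded below, and $a\pm a'\le2a$. Their linear terms are therefore bounded on $\mathcal H$, so $\ell_t^{p_\epsilon}=a(f_0+\epsilon f_1,\cdot)$ for some $f_0,f_1\in\mathcal H$. With $w=f_1-Tf_0$, the fit for $|\epsilon|<1$ is
$$v^\epsilon=E(1+\epsilon T)^{-1}(f_0+\epsilon f_1)=v^0+\sum_{j\ge0}(-1)^j\epsilon^{j+1}ET^jw. \tag{4}$$

**Consistency exchanges $T$ and $r$.** For Lipschitz $\psi$, the residual
$$R(\epsilon)[\psi]=\int\rho(1+\epsilon r)\,v^\epsilon\cdot\nabla\psi-\int\psi\,\partial_t\big[\rho(1+\epsilon r)\big]$$
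is holomorphic in the unit disc. Its Taylor coefficients are
$$\begin{aligned}
R_0[\psi]&=\int\rho\,v^0\cdot\nabla\psi-\int\psi\,\partial_t\rho,\\
R_1[\psi]&=\int\rho\,(rv^0+Ew)\cdot\nabla\psi-\int\psi\,\partial_t(\rho r),\\
R_{j+2}[\psi]&=(-1)^j\int\rho\,(rET^jw-ET^{j+1}w)\cdot\nabla\psi\qquad(j\ge0).
\end{aligned} \tag{5}$$
All of them vanish, by the identity theorem. Define the bounded array
$$c_{j,m}=\int\rho\,r^m\,ET^jw\cdot\nabla r .$$
Taking $\psi=r^{m+1}/(m+1)$ in the last line of (5) gives $c_{j+1,m}=c_{j,m+1}$. Hence $c_{j,m}=c_{0,j+m}$.

**Transversality makes the array vanish.** Complexify $\mathcal H$ and $E$. For real $k$, absolute convergence and the binomial theorem give
$$\int\rho\,r^me^{-ikr}\,\big(Ee^{ikT}w\big)\cdot\nabla r=\sum_{j,l\ge0}\frac{(ik)^j(-ik)^l}{j!\,l!}\,c_{j,l+m}=c_{0,m}. \tag{6}$$
The operator $e^{ikT}$ is unitary. The real and imaginary parts of $Ee^{ikT}w$ lie in the closure of $\mathcal V$. So the left side of (6) has modulus at most
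$$2\|E\|\,\|w\|_{\mathcal H}\,\tau_k(\rho r^m,r).$$
Letting $k\to\infty$ gives $c_{0,m}=0$ for all $m\ge0$.

**The moments are constant.** For $n\ge2$,
$$\partial_t(\rho r^n)=nr^{n-1}\partial_t(\rho r)-(n-1)r^n\partial_t\rho .$$
Integrate and use the first two lines of (5). The terms in $v^0$ cancel, leaving
$$\frac d{dt}\int\rho r^n=n(n-1)c_{0,n-2}-nR_1[r^{n-1}]+(n-1)R_0[r^n]. \tag{7}$$
The right side vanishes for almost every $t$. The moments are locally Lipschitz in $t$, and those of orders zero and one equal $1$ and $0$. All moments are therefore constant.

Since $|r|<1$, the law of $r$ under $\rho\mu$ is constant. It determines the law of $(1+r)/(1-r)=\rho_t^p/\rho_t^q$ under $(1-r)\rho\mu=\rho_t^q\mu$. Continuity in $L^1$ extends the TV identity to $t=0,1$. This proves Theorem 3. ∎

### A.2 Skew classes are transverse

**Lemma 7.** *For a skew structure matrix there are $s\in(0,1)$ and $C$ such that $\mathcal V_A$ satisfies*
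$$\tau_k(\phi,r)\le C\|\phi\|_{W^{1,\infty}}\big(1+\|\nabla_Mr\|_\infty\big)\,k^{-s}\qquad(k>0).$$

*Proof.* Let $X_1,\dots,X_N$ be the columns of $A$. By skewness, the $i$th component of $A\nabla h$ is $-X_ih$. In particular, the velocity depends only on $h|_M$.

For bracket-generating fields, Hörmander (1967) gives an $s\in(0,1)$ with
$$\|h\|_{H^s}\le C\Big(\|h\|+\sum_i\|X_ih\|\Big).$$
A distribution annihilated by all $X_i$ is smooth by hypoellipticity, and hence constant. Since $H^s$ embeds compactly in $L^2$, the usual compactness argument removes the term $\|h\|$:
$$\|h\|_{H^s}\le C\|A\nabla h\|\qquad\text{whenever }\textstyle\int h=0. \tag{8}$$

Skewness cancels the second derivatives in $\operatorname{div}(A\nabla g)$. This expression therefore equals $Z\cdot\nabla g$ for a fixed smooth tangent field $Z$. Integration by parts gives
$$\Gamma(h,g):=\int\phi\,A\nabla h\cdot\nabla g=\int h\,(\phi Z-A\nabla\phi)\cdot\nabla g=-\int g\,(\phi Z-A\nabla\phi)\cdot\nabla h,$$
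where the last equality uses $\Gamma(h,g)=-\Gamma(g,h)$. These identities extend to Lipschitz $\phi$ and $g$ by approximation.

Take $g=e^{ikr}/(ik)$. The functional $\Gamma(\cdot,g)$ has norm at most $C\|\phi\|_{W^{1,\infty}}\|\nabla_Mr\|_\infty$ on $L^2$, and at most $C\|\phi\|_{W^{1,\infty}}/k$ on $H^1$. Interpolate to $H^s$ and apply (8). ∎

**Proof of Theorem 1(a).** Lemma 7 and Theorem 3 give the TV identity. They also give the last assertion, because a subset of $(-1,1)$ with no accumulation point in $(-1,1)$ is countable.

For the supremum, choose $n$ targets with $\int\min(p_i,p_j)\le n^{-2}$ for $i\neq j$. Their initial densities $\rho_i=\rho_0^{p_i}$ have the same pairwise overlaps. Pointwise,
$$\sum_i\min(\rho_i,1)\le1+\sum_{i<j}\min(\rho_i,\rho_j).$$
Integrating shows that $1-\operatorname{err}(p_i)\le2/n$ for some $i$. ∎

### A.3 Proof of the residual floor

Let $L_t$ and $\Delta_t$ be the integrands defining $L$ and $\Delta$. Constants may depend on $M,A,\mu,\Lambda$. We use the notation of subsection A.1. Formulas (4), (5), (7) and the first equality in (6) hold without consistency.

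For FM, $\mathcal H$ is the closure of $\mathcal V_A$ in $L^2(\rho\mu)$. The vectors $f_0,f_1$ are the projections of $(\rho_t^pu_t^p\pm\rho_t^qu_t^q)/(2\rho)$. Thus $f_0,f_1,w$ have norm at most $CL_t$. Since the teachers generate the paths, (4) gives
$$\|R(\epsilon)\|_{\dot H^{-1}}\le CL_t\qquad\text{for complex }|\epsilon|\le3/4.$$
In particular, $\Delta\le CL$.

We use the two-constants theorem (Ransford, 1995, Section 4.3). There is an absolute $\gamma\in(0,1)$ such that a holomorphic function bounded by $b$ on $|\epsilon|\le3/4$, and by $b'\le b$ on $[-1/2,1/2]$, is bounded by $(b')^\gamma b^{1-\gamma}$ on $|\epsilon|\le1/2$. Apply this to each $R(\epsilon)[\psi]$. Cauchy's estimate gives
$$\|R_j\|_{\dot H^{-1}}\le C2^j\eta_t,\qquad\eta_t=\Delta_t^\gamma L_t^{1-\gamma}.$$

By (5) and $|r|<1$, we have $|c_{j+1,m}-c_{j,m+1}|\le C2^j\eta_t$. Summing gives $|c_{j,m}-c_{0,j+m}|\le C2^j\eta_t$. For $m=0$, the double series in (6) therefore differs from $c_{0,0}$ by at most $Ce^{3k}\eta_t$. Lemma 7 and (7) now give
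$$\Big|\frac d{dt}\int\rho r^2\Big|\le C\big(L_tk^{-s}+e^{3k}\eta_t\big)\qquad(k>0).$$

The integral $\int\rho r^2$ is zero at $t=0$. At $t=1$ it is at least $(\int\rho|r|)^2=\operatorname{TV}(p,q)^2$. By Hölder's inequality in time,
$$\operatorname{TV}(p,q)^2\le CL\big(k^{-s}+e^{3k}(\Delta/L)^\gamma\big).$$
Since $k$ is arbitrary, this forces $\Delta>0$. Put $Q=e+L/\Delta$, so that $\Delta/L\le C/Q$. The choice $k=(\gamma/6)\log Q$ gives $\operatorname{TV}(p,q)^2\le CL(\log Q)^{-s}$. Rearranging proves Proposition 4. ∎

## B THE CONSTRUCTIONS

### B.1 Spreading one direction over the manifold

Let $\mathcal G$ be the group of finite compositions of flows of elements of $\mathcal V$. The class $\mathcal V_A$ is local, by a partition of unity applied to $h$. It contains the columns $A\nabla x_i$, so it is transitive by the Chow–Rashevskii theorem.

**Lemma 8.** *Let $\mathcal V$ be local and transitive.*

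*(a) If $\xi\in\mathcal V^\sharp$ is not identically zero, there are $\Phi_1,\dots,\Phi_m\in\mathcal G$ such that the fields $(\Phi_j)_*\xi$ span every tangent space.*

*(b) Suppose $B\,dh\in\mathcal V^\sharp$ for all $h$, and $S=(B+B^\top)/2\succeq0$ is not identically zero. Then there are $\Phi_1,\dots,\Phi_m\in\mathcal G$ with $\sum_j(\Phi_j)_*S$ positive definite everywhere.*

*Proof.* Let $\mathcal E$ be any smooth $\mathcal G$-invariant subbundle of $TM$. Differentiating the invariance along a flow gives
$$\alpha([v,Y])=0 \tag{9}$$
for $v\in\mathcal V$, sections $Y$ of $\mathcal E$, and one-forms $\alpha$ annihilating $\mathcal E$. This linear differential equation in $v$ passes to $L^2$ limits. It therefore holds for $v\in\mathcal V^\sharp$ and, by invariance, for the pushforwards of such fields under $\mathcal G$.

(a) Let $\mathcal E$ be spanned by all $\Phi_*\xi$ with $\Phi\in\mathcal G$. It is invariant, so by transitivity it is a subbundle of constant positive rank. By (9) it is involutive.

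Take a cubical Frobenius chart $(x',x'')$ in which $\mathcal E$ is spanned by the $\partial_{x'}$. Equation (9) says that the $x''$ components of any $v\in\mathcal V$ do not depend on $x'$. These components vanish if $v$ has compact support in the chart. By locality, every $v\in\mathcal V$ is tangent to $\mathcal E$. Each $\mathcal G$-orbit then lies in one leaf, and transitivity gives $\mathcal E=TM$. Compactness selects finitely many $\Phi_j$.

(b) Let $\mathcal E$ be spanned by the ranges of all $\Phi_*S$. It is again an invariant subbundle of positive rank. Fix $x$ and a section $Y$ with $Y(x)\ne0$. If $dh(x)=0$, then (9) gives
$$[Y,B\,dh](x)=B\big(\operatorname{Hess}_xh\,(Y(x),\cdot)\big)\in\mathcal E_x .$$
The covector in parentheses is arbitrary, so every field $B\,dh$ is tangent to $\mathcal E$. Applying (a) to a nonzero field of this form gives $\mathcal E=TM$. The range of a sum of positive semidefinite tensors is the sum of their ranges, and compactness finishes the proof. ∎

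### B.2 The exact bridge

We prove Theorem 1(c). Choose a smooth normal field $\nu$ with $\xi=A\nu\not\equiv0$. Let $\pi$ be the nearest-point projection from a tubular neighbourhood onto $M$. For $f\in C^\infty(M)$, the function
$$h(x)=f(\pi x)\,\nu(\pi x)\cdot(x-\pi x), \tag{10}$$
cut off away from $M$, has gradient $f\nu$ on $M$. Hence $f\xi\in\mathcal V_A$ for every $f$.

**A positive transition density.** Take $\Phi_j$ from Lemma 8(a) and put $\xi_j=(\Phi_j)_*\xi$. Write $e^{cv}$ for the time-$c$ flow of $v$. For $\sigma\in\mathbb R^m$, set
$$F^\sigma=e^{\sigma_m\xi_m}\circ\cdots\circ e^{\sigma_1\xi_1},\qquad\text{where}\quad e^{\sigma_j\xi_j}=\Phi_j\circ e^{\sigma_j\xi}\circ\Phi_j^{-1}. \tag{11}$$
At $\sigma=0$, the partial derivatives of $F^\sigma(y)$ are the spanning vectors $\xi_j(y)$. Thus $(y,\sigma)\mapsto(y,F^\sigma(y))$ is a submersion on $M\times U$ for some ball $U$ about zero.

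Choose a smooth probability density $\kappa$ with compact support in $U$ and $\kappa(0)>0$. Integration along the fibres shows that, for $\sigma\sim\kappa$, the point $F^\sigma(y)$ has a density $K(y,x)$ that is smooth on $M\times M$. It is positive on the diagonal, and hence on a uniform neighbourhood of the diagonal. Since $M$ is compact and connected, some $n$-step kernel $K_n$ is positive everywhere.

For $\omega=(\sigma^1,\dots,\sigma^n)$, put $\Psi^\omega=F^{\sigma^n}\circ\cdots\circ F^{\sigma^1}$. Given a data point $y$, draw $\omega$ with density
$$W(y,\omega)=\frac{\kappa(\sigma^1)\cdots\kappa(\sigma^n)}{K_n(y,\Psi^\omega(y))}.$$
For every bounded measurable $\psi$,
$$\int\psi(\Psi^\omega(y))\,W(y,\omega)\,d\omega=\int\frac{\psi(x)}{K_n(y,x)}K_n(y,x)\,d\mu(x)=\int\psi\,d\mu .$$
So $W(y,\cdot)$ is a probability density, and $\Psi^\omega(y)$ has law $\mu$ for every $y$.

**The bridge and its teacher.** By (11), $\Psi^\omega$ is a fixed sequence of flows in $\mathcal V_A$. Only the durations of certain flows along $\xi$ depend on $\omega$. Run these flows on consecutive fixed intervals, from $t=1$ down to $t=0$, with smooth speeds supported inside the intervals. This gives a smooth isotopy $\Psi_t^\omega$ with $\Psi_1^\omega=\mathrm{id}$ and $\Psi_0^\omega=\Psi^\omega$. Its velocity field is
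$$b_t+c_t(\omega)\xi,$$
where $b_t\in\mathcal V_A$ does not depend on $\omega$.

For $Y\sim p\mu$, define $X_t=\Psi_t^\omega(Y)$. Then $X_1=Y$, and $X_0\sim\mu$ is independent of $Y$. The speed is uniformly bounded because $\omega$ ranges over a compact set.

Let $\rho_t^{p,\omega}\mu$ be the pushforward of $W(\cdot,\omega)p\mu$ under $\Psi_t^\omega$. Its density is smooth in $(t,x,\omega)$, compactly supported in $\omega$, and positive everywhere when $\omega$ is near zero. The marginal $\rho_t^p=\int\rho_t^{p,\omega}d\omega$ is therefore smooth and positive on $[0,1]\times M$. The teacher is
$$u_t^p(x)=\mathbb E[\dot X_t\mid X_t=x]=b_t(x)+\frac{\int c_t(\omega)\rho_t^{p,\omega}(x)\,d\omega}{\rho_t^p(x)}\,\xi(x).$$
By (10), it lies in $\mathcal V_A$, with a potential that is smooth in $(t,x)$. The density and the flux are linear in $p$.

The conditional FM risk at time $t$ equals $\int\rho_t^p|v-u_t^p|^2$ plus a constant, so $u_t^p$ is its unique minimizer. Differentiating $\mathbb E\psi(X_t)$ gives the continuity equation. The smooth flow of $u^p$ thus takes $\rho_0^p\mu=\mu$ to $p\mu$. ∎

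The same computation of the teacher applies to the three-angle bridge of subsection 2.2, where the law of $\omega$ does not depend on $y$.

### B.3 Schemes from a dissipative direction

We prove the implication 2 ⇒ 3 in Theorem 5(b). Take $\Phi_j$ from Lemma 8(b), and put
$$\mathcal L_jf=\operatorname{div}\big(((\Phi_j)_*B)\,df\big),\qquad\mathcal L=\sum_j\mathcal L_j .$$
Each $\mathcal L_j$ has smooth coefficients, a positive semidefinite second-order part, and no zeroth-order term.

For such an operator and smooth initial data, $\partial_\sigma f=\mathcal L_jf$ has a unique smooth solution, which stays between the initial minimum and maximum. This follows from Oleĭnik's estimates; see Stroock and Varadhan (1979, Sections 3.1–3.2). To apply the Euclidean statement, write the operator in the ambient coordinates and extend its coefficients to $\mathbb R^N$, keeping the second-order part semidefinite. The divergence form conserves mass.

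**Realizing one semigroup.** Let $\pi_j\mu=(\Phi_j^{-1})_\#\mu$. Apply three noising stages to a density:

1. Transport it by $\Phi_j^{-1}$, using flows in $\mathcal V$.
2. Solve $\partial_\sigma\rho=\operatorname{div}\big(\pi_jB\,d(\rho/\pi_j)\big)$ for a time $\tau$.
3. Transport it by $\Phi_j$.

By a change of variables, the total effect is $e^{\tau\mathcal L_j}$. The velocity in the second stage is $-B\,d\log(\rho/\pi_j)\in\mathcal V^\sharp$. Every stage has a flux that is linear in $\rho$.

Put $Q_\tau=e^{\tau\mathcal L_m}\cdots e^{\tau\mathcal L_1}$. Concatenate the stages of $Q_\tau^n$ from $t=1$ down to $t=0$, with smooth speeds as before. This gives a smooth Markov scheme carried by $\mathcal V$, with $\rho_0^p=Q_\tau^np$.

**The source error.** The operator $\mathcal L$ is elliptic. The energy identity and Poincaré's inequality give $\|e^{\sigma\mathcal L}p-1\|\le e^{-c\sigma}\|p-1\|$ for some $c>0$.

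All the semigroups contract the supremum norm. Taylor's formula therefore gives
$$\|Q_\tau f-e^{\tau\mathcal L}f\|_\infty\le C\tau^2\|f\|_{C^4}.$$
For $\tau=\sigma/n$, use the identity
$$Q_\tau^n-e^{\sigma\mathcal L}=\sum_{i<n}Q_\tau^{n-1-i}(Q_\tau-e^{\tau\mathcal L})e^{i\tau\mathcal L}.$$
Parabolic Schauder estimates bound $\|e^{i\tau\mathcal L}p\|_{C^4}$ by $C_\sigma\|p\|_{C^5}$. Hence
$$\operatorname{err}(p)\le\big(e^{-c\sigma}+C'_\sigma/n\big)\|p\|_{C^5}.$$
Choose $\sigma$ large, and then $n$ large. ∎

The flux has the form $\rho b_t+B_t\,d\rho$. After an integration by parts, the FM risk is, up to a constant, the expectation of $|v|^2-2b_t\cdot v+2\operatorname{div}(B_t^\top v)$ under $\rho_t^p\mu$. It can therefore be estimated from noised samples, as in Hyvärinen (2005).

**Proof of Theorem 1(b).** If $A$ does not annihilate all normal vectors, use part (c). Otherwise $A=PAP$. Then $B=-A|_{TM}$ has a positive semidefinite symmetric part that is not identically zero, and $\{B\,dh\}=\mathcal V_A$. The construction above applies, and all its teachers lie in $\mathcal V_A$. ∎

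## C NECESSITY FOR GENERAL LINEAR CLASSES

If $\mathcal V^\sharp$ contains $C^\infty(M)\xi$ for some $\xi\not\equiv0$, then $B=\xi\otimes\xi$ satisfies both the conclusion of Theorem 5(a) and condition 2 of Theorem 5(b). **In this appendix we assume that there is no such $\xi$.**

### C.1 Mixtures generate a potential class

**Lemma 9.** *Let $r=(r_1,\dots,r_n):M\to\mathbb R^n$ be a smooth embedding, and let $w_1,\dots,w_n$ be smooth fields. Suppose that*
$$\frac{\sum_i\zeta_iw_i}{1+\zeta\cdot r}\in\mathcal V^\sharp$$
*for all small $\zeta\in\mathbb R^n$. Then $w_i=B\,dr_i$ for a tensor $B$, and $B\,dh\in\mathcal V^\sharp$ for all $h$.*

*Proof.* Expanding along a ray in $\zeta$ shows that $(\zeta\cdot r)^j\sum_i\zeta_iw_i\in\mathcal V^\sharp$ for every $j\ge0$. Thus
$$\sum_i(\partial_iF)(r)\,w_i\in\mathcal V^\sharp \tag{12}$$
whenever $F$ is a power of a linear form. These powers span the polynomials, which are dense in $C^1$ on a ball. So (12) holds for every smooth $F$.

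Let $\nu$ be a smooth normal field along $r(M)$. As in (10), we can arrange $\nabla F=f\nu$ on $r(M)$ for any smooth $f$. Then (12) and our standing assumption force $\sum_i\nu_iw_i=0$.

The normal bundle is the kernel of the surjective bundle map $\zeta\mapsto\sum_i\zeta_i\,dr_i$. The map $\zeta\mapsto\sum_i\zeta_iw_i$ therefore factors through it, which defines $B$. Finally, the field in (12) is $B\,d(F\circ r)$, and every smooth function on $M$ has the form $F\circ r$. ∎

### C.2 Proof of Theorem 5

**Part (a).** Suppose that every tensor with $\{B\,dh\}\subset\mathcal V^\sharp$ is skew. We show that the scheme conserves $\operatorname{TV}(p,q)$.

Choose targets $p_1=p,p_2,\dots,p_n$ such that $(p_i/q)_i$ embeds $M$. For example, include the normalizations of $(C+x_i)q$ for a large constant $C$. Put
$$r_i^t=\rho_t^{p_i}/\rho_t^q,\qquad w_i=r_i^t\,(u_t^{p_i}-u_t^q).$$
For small $\zeta$, the target proportional to $q+\sum_i\zeta_ip_i$ has teacher
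$$u_t^q+\frac{\sum_i\zeta_iw_i}{1+\zeta\cdot r^t}.$$
Whenever $r^t$ is an embedding, Lemma 9 therefore gives $w_i=B\,dr_i^t$ with $B$ skew. For smooth $F$, the continuity equations give
$$\frac d{dt}\int\rho_t^qF(r^t)=\sum_{i,j}\int\rho_t^q\,(\partial_i\partial_jF)(r^t)\;dr_j^t(w_i), \tag{13}$$
and the right side vanishes by skewness.

Suppose $r^t$ is an embedding for all $t\in(t_*,1]$. By (13) and continuity, $(r^t)_\#(\rho_t^q\mu)=(r^1)_\#(q\mu)$ on $[t_*,1]$. Comparing supports gives $r^t(M)=r^1(M)$. Hence $\varphi_t=(r^1)^{-1}\circ r^t$ is smooth on $[t_*,1]\times M$.

For $t>t_*$, the map $\varphi_t$ is a diffeomorphism that pulls $q\mu$ back to $\rho_t^q\mu$. This Jacobian identity persists at $t_*$. So $\varphi_{t_*}$ is a local diffeomorphism, and hence a covering. It has one sheet because both measures have mass one. Thus $r^{t_*}$ is an embedding.

Embeddings form an open set, so $r^t$ is an embedding on all of $[0,1]$. The law of $r^t$ is then constant, and so is $\operatorname{TV}(\rho_t^p,\rho_t^q)=\frac12\int\rho_t^q|r_1^t-1|$.

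**Part (b).** Subsection B.3 proves 2 ⇒ 3, and 3 ⇒ 1 follows by taking $\delta$ small. For 1 ⇒ 2, put $b_t=\mathcal M_t1$ and $w[g]=\mathcal M_tg-gb_t$. If $|g|<1$, then
$$\frac{w[g]}{1+g}=\frac{\mathcal M_t(1+g)}{1+g}-b_t\in\mathcal V^\sharp .$$
For arbitrary smooth $g$, apply Lemma 9 to the embedding $(x_1,\dots,x_N,g)$. The first $N$ components already determine the tensor, so it does not depend on $g$. Hence
$$\mathcal M_tg=gb_t+B_t\,dg,\qquad\{B_t\,dh\}\subset\mathcal V^\sharp .$$

The positivity condition, applied to $f=g^2$ with $g(x)=0$, gives $B_t+B_t^\top\succeq0$. If every $B_t$ were skew, then $r=\rho_t^p/\rho_t^q$ would satisfy $r(u_t^p-u_t^q)=B_t\,dr$, and (13) with $n=1$ would show that all TV distances are conserved. Some $B_t$ therefore satisfies condition 2. ∎

## D EXPRESSIVE TRANSVERSE CLASSES

**Proof of Proposition 6(a).** The range of $PJP$ is the contact distribution $\{x,Jx\}^\perp$, which is bracket generating. Lemma 7 gives transversality.

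Put $X_f=PJP\nabla f$ and $\{f,g\}=X_fg$. The expression $([X_f,X_g]-X_{\{f,g\}})h$ is alternating in $f,g,h$ and is a derivation in each. On $S^3$ it therefore equals $c\,(df\wedge dg\wedge dh)/\mu$ for a function $c$. This function is constant by unitary invariance. It is nonzero because the contact distribution is not involutive.

The generated Lie algebra thus contains every field $z$ with $\iota_z\mu=df\wedge dg$. Every closed two-form on $S^3$ is exact, and so has the form $\sum_idf_i\wedge dx_i$. The algebra therefore contains all divergence-free fields.

Anonymous (2026, Proposition 2), applied to the radially constant extension of $h$, gives $\operatorname{div}X_h=2\,Jx\cdot\nabla h$. Choose linear functions $h_i$ with $\operatorname{div}X_{h_i}=x_i$. For one-forms $\beta_i$, define $z_i$ by $\iota_{z_i}\mu=d\beta_i$. Then
$$\operatorname{div}\Big(\sum_i[z_i,X_{h_i}]\Big)\,\mu=\sum_idx_i\wedge d\beta_i=-d\Big(\sum_idx_i\wedge\beta_i\Big).$$
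The right side is an arbitrary exact three-form. So every smooth field differs from an element of the algebra by a divergence-free field, and the algebra contains all smooth fields.

When the generated Lie algebra is full, the generated group is dense among diffeomorphisms isotopic to the identity. This follows from Thurston's simplicity theorem and the product formulas for flows, as in Kazandjian et al. (2026, Section 5). By Moser (1965), every target is the image of $\mu$ under such a diffeomorphism. ∎

**Proof of Proposition 6(b).** Let $\alpha(v)=\lambda\,Jx\cdot v$. For $v$ in the class,
$$\int\phi\,e^{ikr}v\cdot\nabla r=\frac ik\int e^{ikr}\big(v\cdot\nabla\phi+\phi\,\alpha(v)\big),$$
which proves transversality.

Along the given path, $\beta=\alpha+d\log\rho_t$ vanishes nowhere. The field $m/\rho_t$ lies in the class and generates the path exactly when
$$\operatorname{div}m=\beta(m)=-\partial_t\rho_t .$$
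Solve the Poisson equation to obtain a smooth $m_0$ with $\operatorname{div}m_0=-\partial_t\rho_t$. It remains to find a divergence-free $z$ with $\beta(z)=g$, where $g=-\partial_t\rho_t-\beta(m_0)$.

For any fields $X,Y$, the field
$$z(X,Y)=[X,Y]+(\operatorname{div}X)Y-(\operatorname{div}Y)X$$
is divergence-free. If $X,Y\in\ker\beta$, then $\beta(z(X,Y))=-d\beta(X,Y)=-d\alpha(X,Y)$. The form $d\alpha$ has rank four on $TS^5$, so its restriction to the hyperplane $\ker\beta$ is nonzero.

Choose finitely many fields $Y_i$, smooth in $(t,x)$, that span $\ker\beta$. Put $\Omega_{ij}=d\alpha(Y_i,Y_j)$, so that $|\Omega|^2=\sum_{i,j}\Omega_{ij}^2>0$. Then
$$z=\sum_{i,j}z\big(-g\,\Omega_{ij}|\Omega|^{-2}Y_i,\;Y_j\big)$$
is smooth and divergence-free, with $\beta(z)=g$. The required velocity is $(m_0+z)/\rho_t$. ∎
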